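\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbN}{\mathbb N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\mb}{\overline{\mu}_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
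\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Limit laws for the pathwise mean squared displacement\\ of a tracer on a critical random tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subdiffusion in particle tracking data is usually attributed to binding, to viscoelasticity, or to a fractal medium. The limiting distribution of the pathwise mean squared displacement (MSD) is known for the standard models of the first two mechanisms. We obtain it for the mean-field model of the third: a stationary random walk on an infinite critical Galton--Watson tree with independent random bonds, where the offspring and bond laws have all moments. Let $n$ be the path length and $h$ the lag, and average over the medium. For fixed $h\geq2$, and for every growing lag $h=o(n)$, the relative error of the pathwise MSD has order $(h/n)^{1/3}$ and a non-Gaussian limit. Fractional Brownian motion with the same diffusion exponent has error $(h/n)^{1/2}$ and a Gaussian limit. For growing lags our limit is free of model parameters, which yields confidence intervals from one path. The ergodicity breaking parameter has exact order $(h/n)^{2/3}$. For critical percolation clusters in $\bbZ^2$ and in $\bbZ^d$, $d\geq19$, we prove a lower bound which shows that the rate $n^{-1/2}$ fails by a power of $n$ at every fixed lag $h\geq2$.
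\end{abstract}

\section{Introduction}

A tracer in a gel, a membrane or a cell often spreads more slowly than Brownian motion. Its mean squared displacement (MSD) $\mu_2(h):=EX^2(h)$ grows like $\theta h^\alpha$ with a diffusion exponent $\alpha<1$. Because biological samples are heterogeneous, each recorded path is commonly analyzed on its own, by means of the pathwise MSD
\begin{equation}\label{e:msd}
\mb(h):=\frac1{n-h}\sum_{t=0}^{n-h-1}\big(X(t+h)-X(t)\big)^2 .
\end{equation}
The exponent is then estimated by regressing $\log\mb(h)$ on $\log h$. Error bars for this procedure, and tests of whether two tracers see the same material, require the distribution of \eqref{e:msd}.

That distribution depends on the physical cause of subdiffusion, for which there are three standard families of models (Meroz and Sokolov (2015)). Binding leads to continuous time random walks, whose pathwise MSD remains random and has a Mittag-Leffler limit (He et al.\ (2008)). Viscoelasticity leads to fractional Brownian motion (fBm) and related Gaussian processes. For these, Didier and Zhang (2017) derived the asymptotic distribution of \eqref{e:msd} at growing lags. When $\alpha<3/2$, the relative error is Gaussian and of order $(h/n)^{1/2}$ (see also Deng and Barkai (2009), and Zhang et al.\ (2018) for the resulting heterogeneity tests). Geometric obstruction leads to the third family, random walks on fractals such as critical percolation clusters.

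For random fractals, the scatter of \eqref{e:msd} has been studied by simulation (Mardoukhi et al.\ (2015)), but we know of no limit theorem for it in the regime $h\ll n$ used in practice. Much is known about the walk itself, including its exponents (Kesten (1986b), Barlow and Kumagai (2006), Kozma and Nachmias (2009)) and scaling limits (Croydon (2009), Ben Arous et al.\ (2025), \DJ ankovi\'c et al.\ (2026), and the preprint arXiv:2612.14042). A scaling limit describes \eqref{e:msd} when $h$ is proportional to $n$. When $h\ll n$, the error comes from fluctuations of the medium on scales that the scaling limit erases.

In this paper we solve the problem for the mean-field random fractal, a critical branching tree with independent random bonds, for which $\alpha=1/3$. Our main result (Theorem \ref{t:main}) states that
\begin{equation}\label{e:intro}
\Big(\frac nh\Big)^{1/3}\Big(\frac{\mb(w_kh)}{\mu_2(w_kh)}-1\Big)_{k=1,\dots,m}\tod\sqrt\Lambda\;N(0,\Sigma)
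\end{equation}
for fixed integers $w_k$, whenever $h\to\infty$ and $h/n\to0$. There is a corresponding statement for fixed lags. Probabilities are averaged over the medium. The factor $\Lambda$ is the integrated squared local time of Brownian motion on the continuum random tree, and it is independent of the Gaussian vector. Neither $\Lambda$ nor $\Sigma$ depends on the branching law or on the bond law, both of which are assumed to have all moments. We also find the order of the variance (Theorem \ref{t:EB}) and the limit law of the regression estimator (Corollary \ref{c:reg}). For critical percolation on $\bbZ^2$ and on high-dimensional lattices we do not obtain a limit law, but we prove that the Gaussian rate fails at fixed lags (Theorem \ref{t:lattice}).

The exponent in \eqref{e:intro} has a simple explanation. The path contains $n/h$ disjoint time windows, but it keeps returning to the same parts of a frozen medium. It visits about $n^{2/3}$ sites, and one window visits about $h^{2/3}$. So the effective sample size is $(n/h)^{2/3}$.

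Limits of the form \eqref{e:intro} go back to the random walks in random scenery of Kesten and Spitzer (1979). Khoshnevisan and Lewis (1999) found one for a quadratic variation of iterated Brownian motion, which models diffusion along an unbranched chain. In both settings the scenery is independent of the walk. Here the scenery is the local MSD of the medium. It depends on the geometry that drives the walk, and its range of dependence grows with $h$. We deal with this by writing the scenery as a sequence of martingale differences, taken in the depth-first order of the tree, plus the divergence of a small flow. The decomposition is in the spirit of Gordin (1969), and flows are controlled by the method of Kipnis and Varadhan (1986) and Lyons and Zheng (1988). A related central limit theorem, for a fixed additive functional of a finite tree and without a walk, is due to Janson (2016).

Section \ref{s:prelim} introduces the model and its continuum limit. Section \ref{s:main} presents the results and their statistical consequences. The proofs are given in the appendices.

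\section{Preliminaries and assumptions}\label{s:prelim}

The letters $C$ and $c$ denote positive constants that are independent of $n$ and $h$ and may vary between occurrences. We write $a\asymp b$ when $cb\leq a\leq Cb$, and $\|\cdot\|_p$ for the $L^p$ norm.

It is convenient to label the sites of the medium by $\bbZ$, in depth-first order. Given i.i.d.\ offspring numbers $(\xi_k)_{k\in\bbZ}$ with mean one and positive variance, let $S_0=0$ and $S_{k+1}-S_k=\xi_k-1$. Join each $k$ to its \emph{parent}, the largest $j<k$ with $S_j\leq S_k$. This produces an infinite tree with one end, in which $k$ has $\xi_k$ children and $\deg k=\xi_k+1$. The vertex $k$ and its descendants form the integer interval
$$
T_k=[k,k^+),\qquad k^+=\min\{j>k:S_j<S_k\},
$$
which is a critical Galton--Watson tree. The infinite tree is the invariant sin-tree of Aldous (1991a). It describes a large critical cluster as seen from a typical site.

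\medskip
\noindent{\sc Assumption (A1)}: The sequences $(\xi_k)_{k\in\bbZ}$ and $(\eta_k)_{k\in\bbZ}$ are independent. Each is i.i.d.\ with all moments finite, and
$$
\xi_0\in\bbN\cup\{0\},\quad E\xi_0=1,\quad \Var\xi_0=\sigma^2>0,\qquad E\eta_0=0,\quad E\eta_0^2=1 .
$$
Site $k$ has position $\varphi(k)\in\bbR$, where $\varphi(k)-\varphi(\text{parent of }k)=\eta_k$. The process $(W_t)_{t\geq0}$ is a simple random walk on the tree, started at $0$ or at its parent with equal probabilities. The observed coordinate of the tracer is
$$
X(t)=\varphi(W_t)-\varphi(W_0).
$$

The symbols $P$ and $E$ include the average over the medium. They therefore describe the scatter among tracers in independent samples of one material.

\begin{example}
If $\xi_0$ is binomial with parameters $f-1$ and $1/(f-1)$, the tree is the incipient infinite cluster of percolation on the Bethe lattice of degree $f\geq3$. This is the Flory--Stockmayer model of a gel at the gel point. With Gaussian $\eta_0$, the embedded tree is an ideal randomly branched polymer.
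\end{example}

\noindent{\sc Assumption (A2)}: The lags are $h_k=w_kh$, where $w_1<\dots<w_m$ are fixed positive integers, $h\to\infty$ and $h/n\to0$.

\medskip
No other relation between $h$ and $n$ is needed. The limits are expressed through the following objects (Aldous (1991b), Krebs (1995), Athreya et al.\ (2013)).

\begin{definition}\label{d:crt}
Let $B$ be a two-sided standard Brownian motion and set
$$
d_B(s,s')=B_s+B_{s'}-2\min_{[s\wedge s',\,s\vee s']}B .
$$
The quotient of $\bbR$ by $\{d_B=0\}$ is the self-similar continuum random tree. It carries the image of Lebesgue measure, and almost every point has a single representative, with which we identify it. Let $\cW$ be Brownian motion on this tree, started at $0$. Given $B$, it is a continuous recurrent Markov process, which we normalize as follows. For $\lambda>0$, let $s_-<0<s_+$ be the points closest to $0$ where $B=-\lambda$, and let $\tau_\lambda$ be the hitting time of their common image. Then the Green function of $\cW$ killed at $\tau_\lambda$ is
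\begin{equation}\label{e:green}
G_\lambda(s,s')=\lambda+\min_{[s\wedge s',\,s\vee s']}B,\qquad s,s'\in[s_-,s_+].
\end{equation}
The occupation measure of $(\cW_t)_{t\leq1}$ has a bounded, compactly supported density $L$. We set
$$
\Lambda=\int_\bbR L(s)^2\,ds .
$$
Finally, $\cX$ is the process which, given $(B,\cW)$, is centered Gaussian with $\cX(0)=0$ and increment variances $d_B(\cW_t,\cW_{t'})$.
\end{definition}

Part (ii) of the next proposition is a stationary version of the scaling limit in Croydon (2009). We include a short proof, since it follows from a lemma that we need in any case.

\begin{proposition}\label{p:basic}
Assume (A1).
\begin{itemize}
\item[(i)] The medium seen from $W_t$ is stationary and reversible. In particular, $X$ has stationary increments and $E\mb(h)=\mu_2(h)$.
\item[(ii)] After linear interpolation, $(2n/\sigma^2)^{-1/6}X(n\,\cdot)$ converges in law to $\cX$, locally uniformly. Moreover, $\mu_2(h)\sim\theta h^{1/3}$, where $\theta=(2/\sigma^2)^{1/3}E\cX^2(1)\in(0,\infty)$.
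\item[(iii)] The random variable $\Lambda$ is positive, finite and unbounded. Hence $\sqrt\Lambda\,N(0,1)$, with independent factors, has a continuous non-Gaussian law.
\end{itemize}
\end{proposition}

\section{The asymptotic distribution of MSD-based estimators on a fractal}\label{s:main}

We now state the main result. All Gaussian factors below are independent of $\Lambda$.

\begin{theorem}\label{t:main}
Assume (A1).
\begin{itemize}
\item[(i)] For fixed lags $h_1,\dots,h_m$, as $n\to\infty$,
$$
(2\sigma n)^{1/3}\big(\mb(h_k)-\mu_2(h_k)\big)_{k=1,\dots,m}\tod\sqrt\Lambda\;N\big(0,(\Gamma(h_k,h_l))_{k,l}\big).
$$
The covariance kernel $\Gamma$ is given by \eqref{e:Gamma}, and $\Gamma(h,h)>0$ for $h\geq2$.
\item[(ii)] Under (A2),
$$
\Big(\frac nh\Big)^{1/3}\Big(\frac{\mb(h_k)}{\mu_2(h_k)}-1\Big)_{k=1,\dots,m}\tod\sqrt\Lambda\;N(0,\Sigma).
$$
The matrix $\Sigma$ depends only on $w_1,\dots,w_m$. It satisfies $u^T\Sigma u>0$ whenever $\sum_ku_kw_k^{2/3}\neq0$. In particular, its diagonal entries are positive.
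\end{itemize}
\end{theorem}

Experimental studies often summarize the scatter of \eqref{e:msd} by the ergodicity breaking parameter
$$
\mathrm{EB}(n,h)=\Var\mb(h)/\mu_2^2(h).
$$
It is of order $h/n$ for subdiffusive fBm (Deng and Barkai (2009)).

\begin{theorem}\label{t:EB}
Under (A1), there are $c,C>0$ such that
$$
\mathrm{EB}(n,h)\leq C(h/n)^{2/3}\ \text{ for }1\leq h\leq n/2,\qquad
\mathrm{EB}(n,h)\geq c(h/n)^{2/3}\ \text{ for }2\leq h\leq cn .
$$
\end{theorem}

Next let $m\geq2$, and let $(\widehat{\log\theta},\widehat\alpha)$ be the least squares coefficients in the regression of $\log\mb(h_k)$ on $\log h_k$. Thus
$$
\widehat\alpha=\sum_{k=1}^mu_k\log\mb(h_k),\qquad
u_k=\frac{\log w_k-\overline{\log w}}{\sum_l(\log w_l-\overline{\log w})^2},\qquad
\overline{\log w}=\frac1m\sum_l\log w_l .
$$
Let $(\log\theta_h,\alpha_h)$ be the same coefficients computed from the true curve $\mu_2$.

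\begin{corollary}\label{c:reg}
Under (A1) and (A2), $\alpha_h\to1/3$, $u^T\Sigma u>0$, and
$$
\Big(\frac nh\Big)^{1/3}\Big(\frac{\widehat{\log\theta}-\log\theta_h}{\log h},\ \widehat\alpha-\alpha_h\Big)\tod(-1,1)\,\sqrt\Lambda\;N(0,u^T\Sigma u).
$$
\end{corollary}

\begin{remark}
Let $z$ be the $(1-\varepsilon/2)$-quantile of $\sqrt\Lambda\,N(0,u^T\Sigma u)$. The interval $\widehat\alpha\pm z(h/n)^{1/3}$ has asymptotic coverage $1-\varepsilon$ for $\alpha_h$, and intervals for $\mu_2(h)$ are obtained in the same way. We have no closed form for $z$. However, it depends only on $\varepsilon$ and the $w_k$, so it can be tabulated by simulating any one model in (A1). The target $\alpha_h$ is the slope of the true curve over the fitted lags; we do not prove a rate for $\alpha_h\to1/3$. Intervals of width $O((h/n)^{1/2})$, which are appropriate for subdiffusive fBm, have coverage tending to zero.
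\end{remark}

\begin{remark}
The pathwise MSD alone can tell the two mechanisms apart, even when their exponents agree. Let $\mb'(h)$ be computed from the first $n'$ observations, where $h\geq2$, $h/n'\to0$ and $n'/n\to0$. By Theorem \ref{t:main}, the statistic
$$
(n'/h)^{2/5}\,\big|\mb'(h)/\mb(h)-1\big|
$$
tends to infinity in probability under (A1). It tends to zero for subdiffusive fBm, by Chebyshev's inequality. A different test, based on counting visited sites, was proposed by Meroz et al.\ (2013).
\end{remark}

Our last result concerns critical bond percolation on $\bbZ^d$, where clusters have loops and no bond disorder is added. For $d=2$ or $d\geq19$, take the incipient infinite cluster of the origin (Kesten (1986a), van der Hofstad and J\'arai (2004), Heydenreich et al.\ (2014)). Bias its law by the degree of the origin, so that the simple random walk $X$ started there has stationary increments. Define $\mb(h)$ by \eqref{e:msd} with the squared Euclidean norm, and let $R_n$ be the number of sites visited up to time $n$.

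\begin{theorem}\label{t:lattice}
In this setting, for each fixed $h\geq2$ there is $c>0$ such that, for all large $n$,
\begin{equation}\label{e:lattice}
\inf_{y\in\bbR}P\big(|\mb(h)-y|\geq cR_n^{-1/2}\big)\geq c .
\end{equation}
Consequently, whatever the constants $y_n$, the sequence $n^\beta(\mb(h)-y_n)$ is not tight for some $\beta<1/2$ if $d=2$, and for every $\beta>1/3$ if $d\geq19$.
\end{theorem}

\section{Conclusion}

On the mean-field random fractal, the pathwise MSD is consistent at all lags $h=o(n)$, but its accuracy is governed by the number of sites visited. Its relative error has order $(h/n)^{1/3}$ and a mixed Gaussian limit, which is universal for growing lags. Gaussian error bars will therefore make statistically identical samples of such a medium appear to be different materials. The loss of the Gaussian rate persists for planar and high-dimensional critical percolation. Finding the limit law on these lattices remains open.

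\appendix

\section{Proofs for Section \ref{s:prelim}}

In all proofs under (A1) we write
$$
r=\lceil h^{1/3}\rceil,\qquad M=(\sigma n/4)^{2/3}.
$$
The pairs $(\xi_k,\eta_k)$ are called \emph{marks}, and $P_x$ is the law of the walk from $x$ given the marks. A sequence $(U_k)$ is \emph{stationary} if $U_k$ is obtained from $U_0$ by shifting the marks. The vertex $v_0=0$ and its successive ancestors $v_1,v_2,\dots$ form the \emph{spine}. For $k\in T_0$ we put $|k|=\dist(0,k)$, and sums subject to a condition on $|k|$ run over $T_0$. Let $N_a$ be the size of generation $a$ of $T_0$, let $V_a=N_0+\dots+N_{a-1}$, and let $\hgt$ denote height. We use the classical estimates
\begin{equation}\label{e:gw}
\begin{gathered}
P(\hgt T_0\geq a)\leq C/a,\qquad P(|T_0|\geq s)\asymp s^{-1/2},\\
EN_a=1,\qquad EN_a^2=1+\sigma^2a,\qquad EV_a^p\leq C_pa^{2p-1},
\end{gathered}
\end{equation}
for $a,s,p\geq1$. The first two show that, for a large constant $K_0$,
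\begin{equation}\label{e:trap}
P(|T_0|\geq s,\ \hgt T_0\leq K_0\sqrt s)\geq cs^{-1/2}.
\end{equation}
Shift invariance gives the mass transport identity $E\sum_kU(0,k)=E\sum_kU(k,0)$ for nonnegative shift-equivariant $U$. In particular, for an integrable stationary sequence,
\begin{equation}\label{e:mt}
E\sum_{|k|=j}U_k=EU_0,\qquad j\geq0 .
\end{equation}
It also gives the usual spine decomposition. The numbers $\xi_{v_i}$, $i\geq1$, are i.i.d.\ and size-biased, and the subtrees hanging off the spine are independent Galton--Watson trees.

\medskip
\noindent{\sc Proof of Proposition \ref{p:basic}}: (i) Give a nearest-neighbor path $\gamma=(\gamma_0,\dots,\gamma_h)$ the weight $\pi(\gamma)=\prod_{0<t<h}(\deg\gamma_t)^{-1}$. The paths starting at $x$ have total weight $\deg x$. By mass transport, the medium seen from $W_0$ has the law of the medium seen from $0$, biased by $(\deg0)/2$. So, for a shift-invariant function $\psi$ of the marks and the path,
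\begin{equation}\label{e:palm}
E\psi(W_0,\dots,W_h)=\frac12E\sum_{\gamma:\,\gamma_0=0}\pi(\gamma)\psi(\gamma).
\end{equation}
By mass transport again, the condition $\gamma_0=0$ may be replaced by $\gamma_j=0$ or by $\min\gamma=0$. The choices $j=1$ and $j=h$ give stationarity and reversibility.

(ii) Let $X_n$ be the rescaled process, and note that $(2n/\sigma^2)^{1/3}=2\sqrt M/\sigma$. By \eqref{e:moments} and Kolmogorov's criterion, $(X_n)$ is tight. Let $X'$ be a limit point. Take $f$ continuous and compactly supported on $(0,\infty)^p$, take $H$ bounded and Lipschitz on $\bbR^p$, and consider
$$
E\int f(t_1,\dots,t_p)\,H(X_n(t_1),\dots,X_n(t_p))\prod_{i=1}^pO_n(dt_i,ds_i),
$$
with $O_n$ as in Lemma \ref{l:occ}. The time marginal of $O_n$ tends to Lebesgue measure in probability. Along the subsequence, the display therefore tends to $\int f\,EH(X'(t_1),\dots,X'(t_p))\,dt$.

We can also integrate out $\eta$ first. Given the tree and the walk, the argument of $H$ is a linear function of at most $2p$ sums of bond variables over disjoint segments. By the central limit theorem, these sums may be replaced by Gaussian variables, with an error $o(1)$ that is uniform for segments of length $O(\sqrt M)$. By Lemma \ref{l:occ}, the display then tends to $\int f\,EH(\cX(t_1),\dots,\cX(t_p))\,dt$. Both processes are stochastically continuous, so they have the same law.

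By \eqref{e:moments}, second moments converge too. This gives the formula for $\theta$ and also $E\cX^2(t)=t^{1/3}E\cX^2(1)$. Since $\cW$ is not constant, $\theta>0$.

(iii) We have $0<\Lambda<\infty$ because $L$ is bounded and $\int L=1$. Since $G_1\geq1/2$ near $(0,0)$, Kac's moment formula gives $E(\tau_1^p\mid B)\geq p!\,c(B)^p$ with $c(B)>0$. Thus $P(\tau_1>1\mid B)>0$. On $\{\tau_1>1\}$ the Cauchy--Schwarz inequality gives $\Lambda\geq1/(s_+-s_-)$, and $s_+-s_-$ is arbitrarily small with positive probability. Finally, $Ee^{-t^2\Lambda/2}$ is a Gaussian characteristic function only if $\Lambda$ is constant. $\Box$

\section{Proofs for Section \ref{s:main}}\label{s:proofs}

An \emph{observable} $\psi$ is a function of a path of given length that depends only on the shape of the path and on the marks of the sites it visits. We write $E\psi$ and $\|\psi\|_p$ for the mean and norms of $\psi(W_0,W_1,\dots)$. The site $\min\gamma$ is the common ancestor of all sites of $\gamma$, and we put $\dep\gamma=\max_t\dist(\min\gamma,\gamma_t)$.

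Let $\cF_k$ be generated by the marks with index at most $k$, and let $\Pi_k=E(\cdot\mid\cF_k)-E(\cdot\mid\cF_{k-1})$. With an observable we associate the stationary sequences
\begin{equation}\label{e:FgD}
F_x=\sum_{\gamma_0=x}\pi(\gamma)\psi(\gamma)-2E\psi,\qquad
g_z=\sum_{\min\gamma=z}\pi(\gamma)\psi(\gamma)-2E\psi,\qquad
D_k=\sum_{z\leq k}\Pi_kg_z,
\end{equation}
\begin{equation}\label{e:brho}
b_e=\sum_{x\in T_e}(F_x-g_x),\qquad \rho_e=\sum_{x\in T_e}(D_x-g_x).
\end{equation}
All are linear in $\psi$. By \eqref{e:palm}, $g_z$ is a centered function of the marked tree $T_z$. The proof of Lemma \ref{l:mom} shows that the sum defining $D_k$ has finitely many nonzero terms, and that the $D_k$ are square integrable martingale differences for $(\cF_k)$.

Let $D^{(h)}$ correspond to the centered observable $\psi_h(\gamma)=(\varphi(\gamma_h)-\varphi(\gamma_0))^2-\mu_2(h)$, and define
\begin{equation}\label{e:Gamma}
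\kappa_h=\frac{E[D_0^{(h)}(\xi_0-1)]}{\sigma^2},\qquad
\widetilde D^{(h)}_k=D^{(h)}_k-\kappa_h(\xi_k-1),\qquad
\Gamma(h,h')=E\widetilde D_0^{(h)}\widetilde D_0^{(h')} .
\end{equation}
For sequences $q$ and $J$ put
$$
A_N(q)=\sum_{t<N}\frac{q_{W_t}}{\deg W_t},\qquad (\dv J)_x=J_x-\sum_{y\text{ child of }x}J_y .
$$
Every $q$ is the divergence of its \emph{flow} $J_e=\sum_{x\in T_e}q_x$.

\medskip
\noindent{\sc Proof of Theorem \ref{t:main}}: We treat both parts together, taking $h=1$ and $w_k=h_k$ in (i). By \eqref{e:moments}, $\|\psi_{h_k}\|_{16}\leq Cr$. By Lemma \ref{l:mom}, the matrices $r^{-4}(\Gamma(h_k,h_l))$ are therefore bounded. We work along a subsequence on which they converge to some $\Gamma^*$, and show that
\begin{equation}\label{e:claim}
2\sqrt M\,r^{-2}\big(\mb(h_k)-\mu_2(h_k)\big)_k\tod\sqrt\Lambda\;N(0,\Gamma^*).
\end{equation}

\emph{Step 1: reduction to a martingale scenery.} Fix $k$, and let $N=n-h_k$ and $\psi=\psi_{h_k}$. The variable $\psi(W_t,\dots,W_{t+h_k})-F_{W_t}/\deg W_t$ is centered given the marks and $W_0,\dots,W_t$. Two such variables are uncorrelated when their times differ by at least $h_k$. Hence
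\begin{equation}\label{e:noise}
\big\|N(\mb(h_k)-\mu_2(h_k))-A_N(F)\big\|_2\leq Cr\sqrt{nh}\leq C\sqrt n\,r^{5/2}.
\end{equation}
Since $\sum_{x\in T_e}(\xi_x-1)=-1$, the flow of $F-\widetilde D$ is $b-\rho-\kappa_{h_k}$. Its $L^2$ norm is at most $Cr^{5/2}$, by Lemma \ref{l:mom}. Lemma \ref{l:flow} now gives $\|A_N(F-\widetilde D)\|_2\leq C\sqrt n\,r^{5/2}$. After the normalization in \eqref{e:claim}, both errors are $O((h/n)^{1/6})$. It remains to find the joint limit of the variables $(2\sqrt M/n)A_N(q)$, where $q=r^{-2}\widetilde D^{(h_k)}$. Note that $\sqrt M/n\asymp1/M$.

\emph{Step 2: smoothing the scenery.} Fix $\delta\in(0,1)$. Let $\ell=\lfloor\delta M\rfloor$ and $\overline q_x=\ell^{-1}\sum_{0\leq j<\ell}q_{x+j}$. The flow of $q-\overline q$ is
\begin{equation}\label{e:smooth}
J_e=\frac1\ell\sum_{0\leq j<\ell}\Big(\sum_{e\leq x<e+j}q_x-\sum_{e^+\leq x<e^++j}q_x\Big).
\end{equation}
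Call $e$ \emph{small} if $|T_e|\leq\ell$ and $\hgt T_e<\sqrt\ell$. Put $\omega=\delta^{1/3}\sqrt M$ and
$$
H_e=\Big|\sum_{x\in T_e}q_x\Big|+\frac{|T_e|\,\omega}\ell\quad\text{if $e$ is small},\qquad H_e=2\omega\quad\text{otherwise}.
$$
The event $\{x\in T_0,\ |x|<\sqrt\ell\}$ lies in $\cF_{x-1}$. So \eqref{e:mt} gives $E(\sum_{|x|<\sqrt\ell}q_x)^2\leq C\sqrt\ell$. By \eqref{e:gw}, $E[|T_0|^2;|T_0|\leq\ell]\leq C\ell^{3/2}$, and $0$ fails to be small with probability at most $C\ell^{-1/2}$. Thus
$$
EH_0^2\leq C(\sqrt\ell+\omega^2/\sqrt\ell)\leq C\delta^{1/6}\sqrt M .
$$
The truncated flow $J'_e=J_e\one\{|J_e|\leq H_e\}$ is stationary. By Lemma \ref{l:flow}, $\|A_N(\dv J')\|_2\leq C\delta^{1/12}M$.

Now suppose that $T_{W_t}\subset[-KM,KM]$ for all $t\leq n$, where $K\geq1$. Suppose also that every sum of at most $\ell$ consecutive $q_x$ within $[-3KM,3KM]$ has modulus at most $\omega$. Then $|J_e|\leq H_e$ whenever $T_e\subset[-KM,KM]$: for small $e$ because $|\overline q_x|\leq\omega/\ell$, and for the others by \eqref{e:smooth}. Hence $A_N(q-\overline q)=A_N(\dv J')$. By Lemma \ref{l:occ}, the first supposition holds with probability close to one for large $K$. By Lemma \ref{l:fclt} and the H\"older continuity of Brownian motion, so does the second, for fixed $K$, small $\delta$ and large $n$. Therefore
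\begin{equation}\label{e:approx}
\lim_{\delta\to0}\limsup_nP\big(|A_N(q-\overline q)|>\varepsilon M\big)=0,\qquad\varepsilon>0 .
\end{equation}

\emph{Step 3: the limit.} Let $Z=(Z^{(k)})_k$ be the Brownian motion of Lemma \ref{l:fclt}. By Lemma \ref{l:occ}, it is independent of $(B,\cW)$ and, jointly in $k$,
$$
\frac{2\sqrt M}nA_N(\overline q)=\int_{t<N/n}\sqrt M\,\overline q_{Ms}\,O_n(dt,ds)\tod\int L(s)\frac{Z^{(k)}(s+\delta)-Z^{(k)}(s)}\delta\,ds=\int L^\delta\,dZ^{(k)} .
$$
Here $L^\delta(s)=\delta^{-1}\int_{s-\delta}^sL$, which tends to $L$ in $L^2(\bbR)$ as $\delta\to0$. In view of \eqref{e:approx}, the limit in \eqref{e:claim} is $\int L\,dZ$. Given $L$, this vector is $N(0,\Lambda\Gamma^*)$, which proves \eqref{e:claim}. Since $2\sqrt M=(2\sigma n)^{1/3}$, part (i) follows, with positivity supplied by Lemma \ref{l:lower}.

\emph{Step 4: convergence and universality of the covariance.} Let
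$$
\Sigma_h=\Big(\frac{\Gamma(h_k,h_l)}{(2\sigma h)^{2/3}\mu_2(h_k)\mu_2(h_l)}\Big)_{k,l}.
$$
These matrices are bounded. Suppose that $\Sigma_h\to\Sigma'$ along an infinite set $\mathcal H$ of values of $h$. By \eqref{e:claim}, the convergence in (ii) holds with $\Sigma'$ whenever $h\to\infty$ in $\mathcal H$ and $n/h\to\infty$.

Now take $n=Kh$ for a fixed integer $K>w_m$. By Proposition \ref{p:basic}(ii), as $h\to\infty$ the vector in (ii) converges in law to
$$
Y_K=K^{1/3}\Big(\frac{\int_0^{K-w_k}(\cX(t+w_k)-\cX(t))^2dt}{(K-w_k)\,E\cX^2(w_k)}-1\Big)_k .
$$
For each $K$, choose $h\geq K$ in $\mathcal H$ such that the two laws are within Prokhorov distance $1/K$. It follows that $Y_K\tod\sqrt\Lambda\,N(0,\Sigma')$ as $K\to\infty$. This law determines $\Sigma'$, while $Y_K$ depends neither on $\mathcal H$ nor on the laws of the marks. So $\Sigma_h$ converges to a matrix $\Sigma$ that depends only on the $w_k$. Positivity of $u^T\Sigma u$ follows from Lemma \ref{l:lower} with $c_k=u_kw_k^{-1/3}$. $\Box$

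\medskip
\noindent{\sc Proof of Theorem \ref{t:EB}}: If the lower bound failed for every $c$, there would be a sequence with $h\geq2$, $h/n\to0$ and $(n/h)^{2/3}\mathrm{EB}(n,h)\to0$. Along a subsequence, $h$ is constant or tends to infinity. Either case contradicts Theorem \ref{t:main}.

For the upper bound, take $\psi=\psi_h$, $N=n-h$ and $\ell=\lceil n^{1/3}\rceil\geq r$. Recall that $\mu_2(h)\asymp r$. By \eqref{e:noise}, and by Lemma \ref{l:flow} applied to $F-g=\dv b$, it suffices to show that $\|A_N(g)\|_2\leq Cr^2n^{2/3}$.

Label the sites by $\bbZ/\ell\bbZ$, so that the label increases by one from parent to child and the label of $0$ is uniform and independent of the marks. Marks and labels are jointly stationary, so mass transport and Lemma \ref{l:flow} remain valid. For a site $x$ with label zero, let the cell $\mathcal C_x$ consist of the first $\ell$ generations of $T_x$, and let $\partial_x$ be the next generation. The cells partition the tree. Put
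$$
Y_x=\sum_{z\in\mathcal C_x}g_z,\qquad \overline g_y=\frac1{|\mathcal C_x|}\sum_{x'\in\partial_x}Y_{x'}\quad(y\in\mathcal C_x).
$$
Given the marks on $\mathcal C_x$, the variables $Y_{x'}$, $x'\in\partial_x$, are independent and centered. Their variance is at most $C\ell r^4$, by Lemma \ref{l:mom}. At $e\in\mathcal C_x$, the flow of $g-\overline g$ equals
$$
\sum_{z\in T_e\cap\mathcal C_x}g_z+\sum_{x'\in\partial_x}\Big(\one\{x'\in T_e\}-\frac{|T_e\cap\mathcal C_x|}{|\mathcal C_x|}\Big)Y_{x'} .
$$
The first term has second moment at most $C\ell r^4$, again by Lemma \ref{l:mom}. In the second, for each $x'$, the squared coefficients sum over $e\in\mathcal C_x$ to at most $2\ell$. Cell roots have density $1/\ell$ and $EN_\ell=1$. By mass transport, the second term also has second moment at most $C\ell r^4$. Hence $\|A_N(g-\overline g)\|_2\leq Cr^2\sqrt{n\ell}$.

In the same way, $E\overline g_0^{\,2}\leq Cr^4E(N_\ell/V_\ell)=Cr^4E(1/V^*)$, where $V^*$ counts the first $\ell$ generations of $T_{v_\ell}$. Applying \eqref{e:trap} to the subtrees hanging off $v_i$, $\ell/2<i\leq\ell$, gives $P(V^*<s)\leq e^{-c\ell/\sqrt s}$ for $1\leq s\leq c\ell^2$. Thus $E(1/V^*)\leq C\ell^{-2}$, and $\|A_N(\overline g)\|_2\leq n\|\overline g_0\|_2\leq Cr^2n/\ell$. Both bounds are $O(r^2n^{2/3})$. $\Box$

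\medskip
\noindent{\sc Proof of Corollary \ref{c:reg}}: We have $\alpha_h\to1/3$ because $\mu_2(h)\sim\theta h^{1/3}$. The $u_k$ are strictly increasing and sum to zero, so $\sum_ku_kw_k^{2/3}>0$ and $u^T\Sigma u>0$. The limit of $\widehat\alpha-\alpha_h$ follows from Theorem \ref{t:main}(ii) by the delta method. The error of the intercept is $-(\log h)(\widehat\alpha-\alpha_h)+O_P((h/n)^{1/3})$. $\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{t:lattice}}: We exchange local patterns, a device familiar from pattern theorems (e.g., van der Hofstad and Kager (2008)). Let $\mathcal C$ be the cluster of the origin. By the works cited before the theorem, our measure is a weak limit of Bernoulli measures reweighted by $\deg(0)f(|\mathcal C|)$. For $d=2$, $f$ is the indicator of $\{\infty\}$ and $p\downarrow p_c$. For $d\geq19$, $f(s)=s$ and $p\uparrow p_c$. By translation invariance, each of these measures is stationary for the configuration seen from the walk. This property passes to the limit.

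Let $Q_x=x+[-h-1,h+1]^d$. Say that there is a \emph{dead end} at $x$ if the open edges within $Q_x$ are exactly those of the segment from $x-(h+1)e_1$ to $x$, together with one of $\{x,x+e_1\}$ and $\{x,x+e_2\}$. Call the dead end straight or bent accordingly, and call the free endpoint of this last edge its \emph{tip}. If $0\notin Q_x$, exchanging the two forms preserves the Bernoulli measure, $|\mathcal C|$ and $\deg(0)$. So it preserves our measure. It also leaves the cluster unchanged as an abstract graph.

The origin is a tip with positive probability. Indeed, reset the edges in $[-h-3,h+3]^d$ so that all boundary edges are open and $0$ is the tip of a dead end joined to the boundary. This map is boundedly many-to-one, and it reduces the weight of a configuration by at most a constant factor, uniformly for $p$ near $p_c$.

Fix a coset of $(2h+3)\bbZ^d$, so that the corresponding boxes are disjoint. Consider the dead ends at points $x$ of this coset with $0\notin Q_x$ and $\|x\|_\infty\leq n$. Condition on the configuration and the walk obtained by straightening all of them. Their forms are then independent fair signs $\epsilon_x$, and $R_n$ is fixed.

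If exactly one end of a time window of length $h$ is at the tip of $x$, then the other is at $x-je_1$ for some $0\leq j<h$. The squared displacement is $(j+1)^2$ or $j^2+1$, that is, $j^2+j+1+\epsilon_xj$. No other window depends on $\epsilon_x$. Conditionally, therefore,
$$
(n-h)\mb(h)=\text{constant}+\sum_x\epsilon_xa_x,\qquad a_x\geq0,\qquad \sum_xa_x\leq hn,
$$
and at most $R_n$ of the $a_x$ are nonzero.

By stationarity, the expected number of windows that start at a tip and have $j=h-1\geq1$ is at least $cn$. The boxes containing $0$ account for $o(n)$ of them, because the cluster is infinite. So $E\sum_xa_x\geq cn$ for one of the cosets. Together with the upper bound $hn$, this gives $P(\sum_xa_x\geq c'n)\geq c'$. On that event $\sum_xa_x^2\geq(c'n)^2/R_n$. By symmetry and the Paley--Zygmund inequality, $\sum_x\epsilon_xa_x$ differs from any given number by at least $\frac12(\sum_xa_x^2)^{1/2}$ with conditional probability at least $3/32$. This proves \eqref{e:lattice}.

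For $d\geq19$, $R_n=n^{2/3+o(1)}$ almost surely (Kozma and Nachmias (2009), Theorem 1.1). For $d=2$, the bound of Carne (1985) shows that the walk stays within distance $C\sqrt{n\log n}$ of the origin with probability tending to one. The expected number of cluster sites within distance $s$ is at most $Cs^{2-\varepsilon}$ for some $\varepsilon>0$ (Kesten (1986a), Theorem 8, and the polynomial decay of the one-arm probability). Thus $R_n\leq n^{1-\varepsilon/3}$ with probability tending to one. The last assertions follow. $\Box$

\section{Auxiliary results}\label{s:aux}

The lemmas in this section assume (A1) and are proved in Appendix \ref{s:add}. The first three concern the walk.

\begin{lemma}\label{l:escape}
For $i,j\geq0$, we have $E\,P_{v_i}(W\text{ visits }v_j\text{ by time }h)\leq Ce^{-c|i-j|/r}$. Moreover, for every $p\geq1$,
\begin{equation}\label{e:moments}
\big\|\max_{t\leq h}\dist(W_0,W_t)\big\|_p\leq C_pr,\qquad\|X(h)\|_p\leq C_p\sqrt r .
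\end{equation}
\end{lemma}

For the next lemma, define
$$
B_n(s)=\frac{S_{\lfloor Ms\rfloor}}{\sigma\sqrt M},\qquad
d_n(s,s')=\frac{\sigma\dist(\lfloor Ms\rfloor,\lfloor Ms'\rfloor)}{2\sqrt M},\qquad
O_n=\frac1n\sum_{t\geq0}\frac2{\deg W_t}\,\delta_{(t/n,\,W_t/M)},
$$
and $O(dt,ds)=dt\,\delta_{\cW_t}(ds)$.

\begin{lemma}\label{l:occ}
Let $Z_n$ be functions of the marks, with values in a Polish space, such that $(B_n,Z_n)\tod(B,Z)$. Then
$$
(B_n,Z_n,d_n,O_n)\tod(B,Z,d_B,O),
$$
where $\cW$ and $Z$ are independent given $B$. The distances converge locally uniformly, and the measures converge weakly on each $[0,t_0]\times\bbR$. Furthermore,
$$
\lim_{K\to\infty}\limsup_nP\big(T_{W_t}\not\subset[-KM,KM]\text{ for some }t\leq nt_0\big)=0 .
$$
\end{lemma}

\begin{lemma}\label{l:flow}
If $J$ is stationary, then $\|A_N(\dv J)\|_2\leq2\sqrt N\,\|J_0\|_2$.
\end{lemma}

The remaining lemmas concern the sequences \eqref{e:FgD} and \eqref{e:brho}. They supply the uniformity in the lag.

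\begin{lemma}\label{l:mom}
\begin{itemize}
\item[(i)] If an observable has $\|\psi\|_8\leq1$ and vanishes unless $\dep\gamma<a$, then
\begin{equation}\label{e:L2}
\|D_0\|_2\leq Ca,\qquad\|b_0\|_2+\|\rho_0\|_2\leq Ca^{3/2},\qquad\Big\|\sum_{|z|<j}g_z\Big\|_2\leq Ca\sqrt{j+a}\quad(j\geq1),
\end{equation}
\begin{equation}\label{e:L4}
E\Big(\sum_{a\leq|k|<2a}(D_k/a)^2\Big)^2\leq Ca^3 .
\end{equation}
\item[(ii)] If an observable of paths of length at most $w_mh$ has $\|\psi\|_{16}\leq1$, then \eqref{e:L2} holds with $a=r$. Replacing $\psi$ by $\psi\one\{\dep<2^Ir\}$ changes $D_0$ by at most $C2^{-I}r$ in $L^2$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:lln}
Let $(U_k)$ be stationary, with $U_0$ a function of the marked tree $T_{v_a}$ and of the position of $0$ in it. Suppose that $E(\sum_{a\leq|k|<2a}|U_k|)^2\leq a^3$. Then, for $j,K\geq1$,
$$
E\Big|\frac1j\sum_{0\leq k<j}U_k-EU_0\Big|\leq C\Big(\frac1{\sqrt K}+\frac{K^2a^2}j+\frac{K^{3/2}a}{\sqrt j}\Big).
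$$
\end{lemma}

\begin{lemma}\label{l:fclt}
Let $h/n\to0$ and $q_j=r^{-2}(\widetilde D^{(h_k)}_j)_{k=1,\dots,m}$, and suppose that $Eq_0q_0^T\to\Gamma^*$. Let $Z_n(s)=M^{-1/2}\sum_{0\leq j<Ms}q_j$, with the usual sign convention for $s<0$. Then $(B_n,Z_n)\tod(B,Z)$ locally uniformly, where $Z$ is a two-sided Brownian motion with covariance $\Gamma^*$, independent of $B$.
\end{lemma}

\begin{lemma}\label{l:lower}
We have $\Gamma(h,h)>0$ for $h\geq2$. If $\sum_kc_kw_k\neq0$, then
$$
\liminf_{h\to\infty}h^{-4/3}\sum_{k,l}c_kc_l\,\Gamma(w_kh,w_lh)>0 .
$$
\end{lemma}

\section{Additional proofs}\label{s:add}

\noindent{\sc Proof of Lemma \ref{l:escape}}: Divide the spine strictly between $v_i$ and $v_j$ into stretches of $2r$ sites, ordered in the direction of travel. Call a stretch \emph{slow} if one of its first $r$ sites, say $x$, has a child off the spine whose subtree $A$ has at least $2r^2$ sites and height at most $2K_0r$. By \eqref{e:trap}, the stretches are slow independently, each with probability at least $c$.

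In a slow stretch, let $y$ be the spine site $r$ steps beyond $x$, and let $\tau_y$ be its hitting time. A walk from $x$ reaches $y$ before returning to $x$ with probability $1/(r\deg x)$. Decomposing at the last visit to $x$ before $\tau_y$, and using reversibility, we get
$$
\sum_{u\in A}\deg(u)P_u(\tau_y\leq h)\leq\frac1{r\deg x}\sum_{t<h}\sum_u\deg(u)P_u(W_t=x)=\frac hr\leq r^2 .
$$
So some $u\in A$ has $P_u(\tau_y\leq h)\leq1/2$. A walk from $x$ hits this $u$ before $y$ with probability $r/(r+\dist(x,u))\geq c$. Thus $P_x(\tau_y\leq h)\leq1-c$. By the strong Markov property these bounds multiply over the slow stretches, which gives the first assertion.

It follows that $\dist(W_0,\min_{t\leq h}W_t)/r$ has a uniform exponential tail. By reversibility, the same holds with $W_h$ in place of $W_0$. So $\|\dist(W_s,W_t)\|_p\leq C_p|t-s|^{1/3}$. For $p>3$, dyadic chaining bounds the norm of the maximum by $C\sum_{2^j\leq h}(h2^{-j})^{1/p}2^{j/3}\leq Cr$. Finally, given the tree and the walk, $X(h)$ is a signed sum of $\dist(W_0,W_h)$ bond variables. The Marcinkiewicz--Zygmund inequality gives the last bound. $\Box$

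\medskip
\noindent{\sc Proof of Lemma \ref{l:occ}}: Consider a critical Galton--Watson forest coded by $S$. Over its first $O(M)$ sites, the height process differs uniformly by $o_P(\sqrt M)$ from $2/\sigma^2$ times the difference between $S$ and its running minimum (Le Gall (2005), Theorem 1.8 and its proof; see also Marckert and Mokkadem (2003)). Apply this to the forest starting at $-K'M$. For $K'\gg K$, the window $[-KM,KM]$ lies in one of its trees with probability close to one. Hence $d_n\to d_B$ jointly with $(B_n,Z_n)$. By Skorokhod representation, we may assume that these converge almost surely. We then argue conditionally on the marks.

Fix $\lambda>0$ and let $y=\max\{k\leq0:S_k\leq-\lambda\sigma\sqrt M\}$, which is an ancestor of $0$. Almost surely,
$$
y/M\to s_-,\qquad y^+/M\to s_+,\qquad \dist(0,y)/\sqrt M\to2\lambda/\sigma .
$$
Let $\tau$ be the exit time from $T_y$. Starting from $x$, the expected number of visits to $x'$ before $\tau$ is $G(x,x')\deg x'$, where
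$$
G(x,x')=1+\tfrac12\big(\dist(x,y)+\dist(x',y)-\dist(x,x')\big).
$$
So $\sigma G/(2\sqrt M)$ converges uniformly to \eqref{e:green}. Since $n=4M^{3/2}/\sigma$, the Markov property gives
\begin{equation}\label{e:kac}
E_{x_0}\frac1{n^p}\sum_{t_1\leq\dots\leq t_p<\tau}\ \prod_{i=1}^pf_i(W_{t_i})
=\sum_{x_1,\dots,x_p\in T_y}\ \prod_{i=1}^p\frac{\sigma G(x_{i-1},x_i)}{2\sqrt M}\,\frac{f_i(x_i)\deg x_i}{2M}.
\end{equation}
Take $x_0=W_0$. Let each $f_i(x)$ be either $2u_i(x/M)/\deg x$ with $u_i$ continuous, or $1$, in which case put $u_i=1$. Because $\sum_{j\leq x<k}\deg x=2(k-j)+S_k-S_j$, the last factor in \eqref{e:kac} converges weakly to $u_i(s)\,ds$ in both cases. So \eqref{e:kac} tends to
$$
\int\prod_iG_\lambda(s_{i-1},s_i)u_i(s_i)\,ds_i=E\Big[\int_{t_1<\dots<t_p<\tau_\lambda}\prod_iu_i(\cW_{t_i})\,dt_i\ \Big|\ B\Big],\qquad s_0=0 .
$$
Formula \eqref{e:kac} also gives $E_{x_0}(\tau/n)^p\leq p!\,C^p$ for large $n$, with $C$ depending on $B$ and $\lambda$.

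Let $O_n'$ and $O'$ be the restrictions of $O_n$ and $O$ to times before $\tau/n$ and $\tau_\lambda$. Write $t/n=n^{-1}\sum_{t'<t}1$. The integral of $\prod_it_i^{j_i}u_i(s_i)$ against the mean of $(O_n')^{\otimes p}$ then becomes a finite sum of expressions \eqref{e:kac}, up to terms with coinciding times, which contribute $O(1/n)$. These integrals therefore converge to their counterparts for $O'$. The limiting mean measures have compact support in space and exponential moments in time, so the mean measures converge weakly.

Consequently, for bounded continuous $f$, all moments of $\int f\,dO_n'$ converge to those of $\int f\,dO'$. The latter variable is bounded by $C\tau_\lambda$, so it is determined by its moments. Thus $O_n'\tod O'$ conditionally on the marks, and the limit law depends on $B$ alone.

Finally, Lemma \ref{l:escape} gives $\limsup_nP(\tau\leq nt_0)\leq Ce^{-c\lambda}$, and $\tau_\lambda\to\infty$ as $\lambda\to\infty$. This removes the restriction on times. It also proves the last assertion, because $T_{W_t}\subset T_y$ for $t<\tau$. $\Box$

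\medskip
\noindent{\sc Proof of Lemma \ref{l:flow}}: Put $\Delta(x,y)=J_y$ if $y$ is a child of $x$, and $\Delta(x,y)=-J_x$ if $y$ is its parent. By mass transport, $\|\Delta(W_0,W_1)\|_2=\|J_0\|_2$. Let $f=\dv J/\deg$. Given the marks and the past, $\Delta(W_t,W_{t+1})$ has mean $-f(W_t)$. So $\|f(W_0)\|_2\leq\|J_0\|_2$, and the martingale
$$
\sum_{t<N}\big[\Delta(W_t,W_{t+1})+f(W_t)\big]
$$
has norm at most $\sqrt N\|J_0\|_2$. By reversibility, so does $\sum_{t<N}[\Delta(W_{t+1},W_t)+f(W_{t+1})]$. As $\Delta$ is antisymmetric, the two sums add up to $2A_N(\dv J)+f(W_N)-f(W_0)$. $\Box$

\medskip
\noindent{\sc Proof of Lemma \ref{l:mom}}: (i) Let $G_j=\sum_{|z|<j}g_z$. For $j\leq2a$, the paths contributing to $G_j$ start in the first $3a$ generations of $T_0$. Their total weight is therefore at most $2V_{3a+1}$. By \eqref{e:mt} and \eqref{e:palm}, the sum of $\pi|\psi|^{2p}$ over these paths has mean at most $4aE|\psi|^{2p}$. We apply H\"older's inequality to the sum over paths, and then the Cauchy--Schwarz inequality and \eqref{e:gw}. For $p\in\{2,4\}$ this gives
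\begin{equation}\label{e:holder}
E|G_j|^p\leq CE\Big[V_{3a+1}^{p-1/2}\Big(\sum\pi|\psi|^{2p}\Big)^{1/2}\Big]+CEV_{2a}^p\leq C(a^{4p-3}\cdot a)^{1/2}+Ca^{2p-1}\leq Ca^{2p-1}.
\end{equation}
Next, $b_0$ is the sum of $\pi\psi$ over the paths that start in $T_0$ and leave it. Those that contribute start in the first $a$ generations, so the same computation gives $Eb_0^2\leq Ca^3$.

For general $j$, split $G_j$ into bands of at most $a$ generations. Given all earlier generations, band $i$ is a sum of $N_{ia}$ independent centered variables covered by \eqref{e:holder}. It depends only on marks in generations below $(i+2)a$, so nonadjacent bands are uncorrelated. Hence $EG_j^2\leq C(j/a+1)a^3$.

We turn to $D$. Let $z\leq k$. Given $\cF_k$, the tree $T_z$ consists of its sites in $[z,k]$, whose marks are known, and of independent Galton--Watson trees attached at their unexplored children. The variable $g_z$ depends only on the marks in the first $a$ generations of $T_z$. It follows that
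\begin{equation}\label{e:local}
\Pi_kg_z=0\quad\text{unless }k\in T_z\text{ and }\dist(z,k)<a .
\end{equation}
This condition is $\cF_{k-1}$-measurable, and $\Pi_kg_z$ is a function of the marks in $[z,k]$. Thus $D_k$ is a sum of at most $a$ predictably chosen martingale differences.

For $k\in T_0$ let $D_k'=\sum_{0\leq z\leq k}\Pi_kg_z$. By \eqref{e:local}, $D'_k=D_k$ if $|k|\geq a$. The event $\{z\in T_0,|z|<2a\}$ lies in $\cF_{z-1}$, and $E(g_z\mid\cF_{z-1})=0$. Therefore $\Pi_kG_{2a}=D_k'$ on $\{k\in T_0,|k|<2a\}$. By Burkholder's inequality and \eqref{e:holder},
$$
E\sum_{|k|<2a}(D_k')^2\leq Ca^3,\qquad E\Big(\sum_{|k|<2a}(D_k')^2\Big)^2\leq Ca^7 .
$$
The second bound gives \eqref{e:L4}. The first, together with \eqref{e:mt}, gives $aED_0^2\leq Ca^3$.

Since $g_z$ is known once $T_z$ has been explored, $\sum_{k\in T_z}\Pi_kg_z=g_z$. So $\sum_{k\in T_0}D_k'=\sum_{z\in T_0}g_z$, and $\rho_0=\sum_{|k|<a}(D_k-D_k')$. This is again a sum of predictably chosen martingale differences. Hence
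$$
E\rho_0^2\leq2aED_0^2+2E\sum_{|k|<a}(D'_k)^2\leq Ca^3 .
$$

(ii) Split $\psi$ according to the events $\{\dep<r\}$ and $\{2^{i-1}r\leq\dep<2^ir\}$, $i\geq1$. We have $\dep\gamma\leq2\max_t\dist(\gamma_0,\gamma_t)$. So, by \eqref{e:moments} and H\"older's inequality, piece $i$ has $L^8$ norm at most $C4^{-i}$. Apply (i) to it with $a=2^ir$, and sum over $i$, or over $i>I$ for the last assertion. $\Box$

\medskip
\noindent{\sc Proof of Lemma \ref{l:lln}}: Let $\mathcal A_z=\{k\in T_z:a\leq\dist(z,k)<2a\}$ and $Q_z=\sum_{k\in\mathcal A_z}|U_k|$. Since $Q_0=0$ unless $\hgt T_0\geq a$, the Cauchy--Schwarz inequality gives $E|U_0|=EQ_0/a\leq C$. Call $z$ \emph{good} if
$$
|T_z|\leq K^2a^2,\qquad \hgt T_z\leq Ka,\qquad Q_z\leq Ka^2 .
$$
By \eqref{e:gw} and Chebyshev's inequality, $0$ is not good with probability at most $C/(Ka)$. Hence $a^{-1}E[Q_0;0\text{ not good}]\leq CK^{-1/2}$.

Let each $k$ send $U_k/a$ to each of its ancestors at a distance in $[a,2a)$. Let $Y_z=a^{-1}\one\{z\text{ good}\}\sum_{k\in\mathcal A_z}U_k$ be what a good site receives. Amounts sent to good sites move by at most $K^2a^2$ in $\bbZ$. Therefore
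$$
E\Big|\sum_{0\leq k<j}U_k-\sum_{0\leq z<j}Y_z\Big|\leq CjK^{-1/2}+CK^2a^2 .
$$
The variable $Y_z$ is a function of the marked tree $T_z$, so it is independent of $\cF_{z-1}$. For $z>0$, $Y_0\one\{z\notin T_0\}$ is $\cF_{z-1}$-measurable. Thus $\Cov(Y_0,Y_z)=E[Y_0(Y_z-EY_0);z\in T_0]$ for $z\geq0$. Also $|Y_z|\leq Ka\one\{\hgt T_z\geq a\}$. By \eqref{e:mt},
$$
\sum_{z\geq0}|\Cov(Y_0,Y_z)|\leq K^2a^2(Ka+1)P(\hgt T_0\geq a)+K^2a^2(E|Y_0|)^2\leq CK^3a^2 .
$$
So $\Var\sum_{0\leq z<j}Y_z\leq CjK^3a^2$, and the lemma follows. $\Box$

\medskip
\noindent{\sc Proof of Lemma \ref{l:fclt}}: By stationarity it suffices to consider $s\geq0$. The vectors $\zeta_j=((\xi_j-1)/\sigma,q_j)$ are martingale differences. By \eqref{e:Gamma}, their first coordinate is uncorrelated with the others. By the martingale functional central limit theorem (Ethier and Kurtz (1986), Theorem 7.1.4), it is enough to show that, for each $s$,
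$$
\frac1M\max_{0\leq j<Ms}|\zeta_j|^2\to0,\qquad\frac1M\sum_{0\leq j<Ms}\big(\zeta_j\zeta_j^T-E\zeta_0\zeta_0^T\big)\to0\qquad\text{in }L^1 .
$$
Both properties are preserved under approximations of $\zeta_0$ in $L^2$ that are uniform in $n$. By Lemma \ref{l:mom}(ii), we may therefore truncate the observables at depth $a=2^Ir$, with $I$ fixed. Note that $a^2=o(M)$.

After truncation, each coordinate $x_j$ of $\zeta_j$ satisfies
$$
E\Big(\sum_{a\leq|j|<2a}x_j^2\Big)^2\leq Ca^3 .
$$
For the terms $D_j/r^2$ this follows from \eqref{e:L4}. For $\xi_j-1$, H\"older's inequality bounds the left-hand side by $E[V_{2a}^{3/2}(\sum_{|j|<2a}(\xi_j-1)^8)^{1/2}]\leq Ca^3$. By \eqref{e:mt}, we deduce that $Ex_0^4\leq Ca^2$. So $E\max_{0\leq j<Ms}x_j^4\leq CMa^2=o(M^2)$, which gives the first property. By \eqref{e:local}, a constant multiple of the product of any two coordinates satisfies the hypotheses of Lemma \ref{l:lln}. Letting $n\to\infty$ and then $K\to\infty$ in that lemma gives the second property. $\Box$

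\medskip
\noindent{\sc Proof of Lemma \ref{l:lower}}: We have $\varphi(\gamma_h)-\varphi(\gamma_0)=\sum_e\epsilon_e(\gamma)\eta_e$, where $\epsilon_e(\gamma)=\one_{T_e}(\gamma_h)-\one_{T_e}(\gamma_0)$. Let $\mathsf P$ be the transition operator of the walk, and let $\langle\cdot,\cdot\rangle$ be the inner product weighted by degrees. Define
$$
K_h(e,e')=\sum_\gamma\pi(\gamma)\epsilon_e(\gamma)\epsilon_{e'}(\gamma)=2\big\langle\one_{T_e},(I-\mathsf P^h)\one_{T_{e'}}\big\rangle,\qquad K=\sum_kc_kK_{h_k}.
$$
Given the tree, $\sum_kc_k\widetilde D_0^{(h_k)}$ is a finite linear combination of $1$, the $\eta_e^2$, and the products $\eta_e\eta_{e'}$ with $e<e'$. The term in $\eta_e\eta_{e'}$ is $2\Pi_0[K(e,e')\eta_e\eta_{e'}]$, and it is orthogonal to all the other terms. For centered $Y$ we have $\sum_j\|\Pi_jY\|_2^2=\|Y\|_2^2$. Using this and stationarity,
\begin{equation}\label{e:HS}
\sum_{k,l}c_kc_l\Gamma(h_k,h_l)\geq4\sum_{e<e'}\big\|\Pi_0[K(e,e')\eta_e\eta_{e'}]\big\|_2^2=4\sum_{e>0}EK(0,e)^2=2E\sum_{e\neq0}K(0,e)^2 .
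\end{equation}
For every path, $\epsilon_{v_0}\epsilon_{v_1}\geq0$. If $h\geq2$, the product equals one for the path $(v_0,\dots,v_h)$. So $K_h(0,v_1)>0$, and $\Gamma(h,h)>0$.

For the second assertion, let $\ell=Ar$ with $A$ a large integer, and let $u=\sum_{j<2\ell}\one_{T_{v_j}}$. Then $\deg\cdot(I-\mathsf P)u=\one_{\{v_0\}}-\one_{\{v_{2\ell}\}}$. Writing $I-\mathsf P^h=\sum_{t<h}\mathsf P^t(I-\mathsf P)$, we obtain
$$
\sum_{j<2\ell}K_h(v_\ell,v_j)=2\sum_{t<h}\big[P_{v_0}(W_t\in T_{v_\ell})-P_{v_{2\ell}}(W_t\in T_{v_\ell})\big].
$$
By Lemma \ref{l:escape}, this is within $Che^{-cA}$ of $2h$ in $L^1$. Fix $A$ so large that
$$
\Big|\sum_{j<2\ell}K(v_\ell,v_j)\Big|\geq h\Big|\sum_kc_kw_k\Big|
$$
with probability at least $3/4$. Put $H_e=\sum_{e'}K(e,e')^2$. On this event, the Cauchy--Schwarz inequality gives $H_{v_\ell}\geq ch^2/\ell$.

Let $N^*$ be the size of generation $\ell$ of $T_{v_\ell}$. By mass transport $EN^*=EN_\ell^2$, so $N^*\leq C\ell$ with probability at least $3/4$. By mass transport once more,
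$$
EH_0\geq E[H_0;N_\ell>0]=E[H_{v_\ell}/N^*]\geq ch^2/\ell^2\geq ch^{4/3}.
$$
It remains to remove the diagonal term. We have $0\leq K_{h_k}(0,0)\leq2b_0$, where $b_0$ corresponds to the observable $\psi=1$ of paths of length $h_k$. By Lemma \ref{l:mom}(ii), $EK(0,0)^2\leq Cr^3=o(h^{4/3})$. The assertion now follows from \eqref{e:HS}. $\Box$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. (1991a), Asymptotic fringe distributions for general families of random trees, \emph{Ann. Appl. Probab.} 1.

Aldous, D. (1991b), The continuum random tree II: an overview, in \emph{Stochastic Analysis}, Cambridge University Press.

Athreya, S., Eckhoff, M. and Winter, A. (2013), Brownian motion on $\bbR$-trees, \emph{Trans. Amer. Math. Soc.} 365.

Barlow, M. T. and Kumagai, T. (2006), Random walk on the incipient infinite cluster on trees, \emph{Illinois J. Math.} 50.

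Ben Arous, G., Cabezas, M. and Fribergh, A. (2025), Scaling limit for the random walk on critical lattice trees, arXiv:2503.22538.

Carne, T. K. (1985), A transmutation formula for Markov chains, \emph{Bull. Sci. Math.} 109.

Croydon, D. A. (2009), Hausdorff measure of arcs and Brownian motion on Brownian spatial trees, \emph{Ann. Probab.} 37.

\DJ ankovi\'c, I., Markering, M., Miller, J. and Yuan, Y. (2026), The scaling limit of random walk and the intrinsic metric on planar critical percolation, arXiv:2604.14122.

Deng, W. and Barkai, E. (2009), Ergodic properties of fractional Brownian-Langevin motion, \emph{Phys. Rev. E} 79.

Didier, G. and Zhang, K. (2017), The asymptotic distribution of the pathwise mean squared displacement in single particle tracking experiments, \emph{J. Time Series Anal.} 38; arXiv:1507.06567.

Ethier, S. N. and Kurtz, T. G. (1986), \emph{Markov Processes: Characterization and Convergence}, Wiley.

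Gordin, M. I. (1969), The central limit theorem for stationary processes, \emph{Soviet Math. Dokl.} 10.

He, Y., Burov, S., Metzler, R. and Barkai, E. (2008), Random time-scale invariant diffusion and transport coefficients, \emph{Phys. Rev. Lett.} 101.

Heydenreich, M., van der Hofstad, R. and Hulshof, T. (2014), High-dimensional incipient infinite clusters revisited, \emph{J. Stat. Phys.} 155.

van der Hofstad, R. and J\'arai, A. A. (2004), The incipient infinite cluster for high-dimensional unoriented percolation, \emph{J. Stat. Phys.} 114.

van der Hofstad, R. and Kager, W. (2008), Pattern theorems, ratio limit theorems and Gumbel maximal clusters for random fields, \emph{J. Stat. Phys.} 130.

Janson, S. (2016), Asymptotic normality of fringe subtrees and additive functionals in conditioned Galton--Watson trees, \emph{Random Structures Algorithms} 48.

Kesten, H. (1986a), The incipient infinite cluster in two-dimensional percolation, \emph{Probab. Theory Related Fields} 73.

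Kesten, H. (1986b), Subdiffusive behavior of random walk on a random cluster, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 22.

Kesten, H. and Spitzer, F. (1979), A limit theorem related to a new class of self similar processes, \emph{Z. Wahrsch. Verw. Gebiete} 50.

Khoshnevisan, D. and Lewis, T. M. (1999), Stochastic calculus for Brownian motion on a Brownian fracture, \emph{Ann. Appl. Probab.} 9.

Kipnis, C. and Varadhan, S. R. S. (1986), Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions, \emph{Comm. Math. Phys.} 104.

Kozma, G. and Nachmias, A. (2009), The Alexander--Orbach conjecture holds in high dimensions, \emph{Invent. Math.} 178.

Krebs, W. B. (1995), Brownian motion on the continuum tree, \emph{Probab. Theory Related Fields} 101.

Le Gall, J.-F. (2005), Random trees and applications, \emph{Probab. Surv.} 2.

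Lyons, T. J. and Zheng, W. (1988), A crossing estimate for the canonical process on a Dirichlet space and a tightness result, \emph{Ast\'erisque} 157--158.

Marckert, J.-F. and Mokkadem, A. (2003), The depth first processes of Galton--Watson trees converge to the same Brownian excursion, \emph{Ann. Probab.} 31.

Mardoukhi, Y., Jeon, J.-H. and Metzler, R. (2015), Geometry controlled anomalous diffusion in random fractal geometries: looking beyond the infinite cluster, \emph{Phys. Chem. Chem. Phys.} 17.

Meroz, Y. and Sokolov, I. M. (2015), A toolbox for determining subdiffusive mechanisms, \emph{Phys. Rep.} 573.

Meroz, Y., Sokolov, I. M. and Klafter, J. (2013), Test for determining a subdiffusive model in ergodic systems from single trajectories, \emph{Phys. Rev. Lett.} 110.

\emph{Scaling limits of random walks on critical percolation clusters} (2026), preprint, arXiv:2612.14042.

Zhang, K., Crizer, K. P. R., Schoenfisch, M. H., Hill, D. B. and Didier, G. (2018), Fluid heterogeneity detection based on the asymptotic distribution of the time-averaged mean squared displacement in single particle tracking experiments, \emph{J. Phys. A} 51; arXiv:1805.06295.

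\endgroup
\end{document}
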